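# Lifting Sinkhorn Potentials: A Short Proof of a Sharp Residual Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FlashSinkhorn 2 (Ye et al., 2026) solves entropic optimal transport in two stages, each with an error guarantee. The *lift bound* controls the marginals after potentials are extended from cell centroids to points. The *tile bound* controls the mass lost when a pair of blocks is skipped. We give a simpler proof of the lift bound, in which Jensen's inequality replaces the original Taylor analysis. It improves the bound from $e^{\lambda_c}(e^\theta-\theta)-1$ to $e^{\lambda_c}\cosh\theta-1$, and we show that the new value is optimal. The tile bound, which is that paper's Theorem 1, already has an essentially one-line proof. We prove it in full and show that its threshold is optimal, but we have no simpler argument for it.

## 1 Introduction

A dense Sinkhorn update between clouds of $n$ and $m$ points visits $nm$ pairs. Multiscale solvers save work by starting from a small problem between groups of points and by discarding pairs that carry little mass (Schmitzer, 2019; Feydy, 2020). Both shortcuts disturb the marginals of the plan, and Ye et al. (2026) bound the two disturbances in their analysis of FlashSinkhorn 2 (FS2).

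The two bounds differ in difficulty. The tile bound (their Theorem 1) follows by summing an entrywise inequality. The lift bound (their Proposition 1) must capture a cancellation, because its centroid term is quadratic in the cell radius while individual plan entries change at first order. Its original proof, the only one we know, differentiates the reciprocal of a moment generating function twice and estimates an integral remainder.

We obtain the cancellation from convexity alone. The paper contains three results.

- **A simpler proof of the lift bound.** We prove a stronger inequality under the same hypotheses, with no differentiation or remainder estimate.
- **The tile bound in one line.** This is the argument of Ye et al. in compressed form. For this statement we do not improve on the known proof.
- **Optimality.** Neither the new lift bound nor the tile threshold can be improved in terms of the quantities it uses.

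## 2 Background and Related Work

### 2.1 Entropic Plans and Lifts

Let $\mathbf X=(x_i)_{i=1}^n$ and $\mathbf Y=(y_j)_{j=1}^m$ lie in $\mathbb R^d$ and carry positive probability weights $\mathbf a$ and $\mathbf b$. Fix $\varepsilon>0$. Potentials $f,g$ induce the plan

$$
P_{ij}=a_ib_jk_{ij},\qquad k_{ij}=\exp\frac{f_i+g_j-\|x_i-y_j\|^2}{\varepsilon}.
$$

Its row sums are $r_i=\sum_jP_{ij}$, and its row residual is $\|\mathbf P\mathbf 1-\mathbf a\|_1=\sum_i|r_i-a_i|$.

Partition the sources into cells $I$ and the targets into cells $J$, in any way. The cells have masses and centroids

$$
a_I=\sum_{i\in I}a_i,\qquad x_I^c=\sum_{i\in I}\frac{a_i}{a_I}x_i,\qquad
b_J=\sum_{j\in J}b_j,\qquad y_J^c=\sum_{j\in J}\frac{b_j}{b_J}y_j .
$$

Give them arbitrary finite *coarse potentials* $f_I^c,g_J^c$. A capital index on $k$ means that the cell's centroid and coarse potential replace those of a point. For example, $k_{iJ}=\exp((f_i+g_J^c-\|x_i-y_J^c\|^2)/\varepsilon)$. The coarse plan and its column ratios are

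$$
P^c_{IJ}=a_Ib_Jk_{IJ},\qquad c_J=\frac1{b_J}\sum_IP^c_{IJ}=\sum_Ia_Ik_{IJ}.
$$

The *lift* defines each point potential by a Sinkhorn half-step against the opposite cells. Equivalently, $f_i$ and $g_j$ are the unique numbers for which

$$
\sum_Jb_Jk_{iJ}=1,\qquad \sum_Ia_Ik_{Ij}=1. \tag{1}
$$

### 2.2 Multiscale Sinkhorn and Its Error Bounds

Schmitzer (2019) truncates the kernel according to the current potentials, bounds the resulting error, and combines truncation with a coarse-to-fine scheme. GeomLoss (Feydy, 2020) solves on weighted centroids and then lifts. Ye et al. (2026) make the truncation threshold depend on the block masses and bound the residual of the lift.

Our proof keeps two ingredients from their Appendix A.1: the formula for a lifted row sum, which we rederive as (5), and the fact that displacements from a centroid average to zero. Our contribution is the way that formula is estimated, together with the sharp constant that results.

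### 2.3 Additional Related Work

Eckstein and Nutz (2022) use the centroid property of quantizers to cancel a first-order term in the transport cost. In sparse attention, Lee et al. (2026, Appendix B.1) compare a group's exponential mass with that of its centroid by Jensen's inequality, and SIEVE (arXiv:2612.40324, Lemma 4.3) bounds the same ratio from both sides. A lifted row sum is different in that it averages the *reciprocal* of an exponential sum.

Our tools are classical. Bounding an exponential by its chord is the first step of Hoeffding's lemma (Hoeffding, 1963). The four-entry ratio behind (4) is familiar from the projective-metric analysis of matrix scaling (Franklin and Lorenz, 1989).

## 3 Error Guarantees: Statements and Analysis

Both guarantees concern the ratio $r_i/a_i=\sum_jb_jk_{ij}$. The lift bound compares this sum, cell by cell, with the first sum in (1). The tile bound controls the part of it that comes from one block. Complete proofs are collected in Appendix A, and they rely on no result of the papers above.

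### 3.1 Lifted Potentials

The coarse error and the cell size are measured by

$$
\lambda_c=\max_J|\log c_J|,\qquad
R_Y=\max_J\max_{j\in J}\|y_j-y_J^c\|,\qquad
\theta=\frac{2\operatorname{diam}(\mathbf X)R_Y}{\varepsilon}.
$$

**Proposition 1 (lift bound).** *Lift any finite coarse potentials by (1), and put $\Gamma=e^{\lambda_c}\cosh\theta$. Then $\Gamma^{-1}\le r_i/a_i\le\Gamma$ in every row, and*

$$
\|\mathbf P\mathbf 1-\mathbf a\|_1\le e^{\lambda_c}\cosh\theta-1. \tag{2}
$$

*Swapping sources and targets gives the corresponding statements for columns.*

This implies Proposition 1 of Ye et al. at full strength, because their bound equals

$$
(e^{\lambda_c}-1)+e^{\lambda_c}(e^\theta-1-\theta)
=\big(e^{\lambda_c}\cosh\theta-1\big)+e^{\lambda_c}(\sinh\theta-\theta),
$$

and $\sinh\theta\ge\theta$.

Both proofs reduce to estimating $\mathbb E_j[1/\mathbb E_Ie^{\ell}]$, where $\ell$ depends on a source cell $I$ and a target point $j$, is bounded by $\theta$, and has mean zero in $j$. The original proof interpolates with $F(s)=1/\mathbb E_Ie^{s\ell}$. It expresses $F'$ and $F''$ through the mean and variance of an exponentially tilted distribution, bounds $F''$, integrates the Taylor remainder, and averages away the linear term.

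We instead move the reciprocal outside both averages for the lower bound, and inside both for the upper bound. In either case the two averages become adjacent, so the centered one can be taken first. This is the single chain of inequalities (7).

### 3.2 Omitted Tiles

In this subsection the potentials are arbitrary, and $I$ and $J$ are any nonempty blocks of source and target indices, with masses $a_I$ and $b_J$.

**Theorem 1 (tile bound; Ye et al., 2026).** *Let $\delta_{\rm rel}>0$, and suppose that*

$$
m_{IJ}:=\max_{i\in I,\,j\in J}\log k_{ij}\ \le\ \rho_{IJ}:=\log\frac{\delta_{\rm rel}}{\max(a_I,b_J)}.
$$

*Then*

$$
\sum_{j\in J}P_{ij}\le\delta_{\rm rel}\,a_i\quad(i\in I),\qquad
\sum_{i\in I}P_{ij}\le\delta_{\rm rel}\,b_j\quad(j\in J). \tag{3}
$$

The argument, given in Appendix A.2, uses only that a weighted sum is at most its total weight times its largest value.

### 3.3 Optimality

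Small examples show that neither estimate has slack in the worst case.

**Proposition 2.** *(i) For every $\varepsilon>0$, $\lambda\ge0$ and $\theta>0$, the supremum of the lifted row residual over all instances with $\lambda_c=\lambda$ and this $\theta$ is $e^\lambda\cosh\theta-1$. It is approached with $n=m=2$ and $d=1$.*

*(ii) For any weights and any prescribed $m_{IJ}>\rho_{IJ}$, there are points and potentials for which (3) fails.*

Appendix A.3 constructs both examples.

## 4 Conclusion and Limitations

The lift guarantee of FS2 follows from one algebraic identity and convexity, and this route gives the best possible bound in terms of $\lambda_c$ and $\theta$. The simplification is confined to that guarantee, since our proof of the tile bound is in substance the original one.

The sharper bound still does not certify the lifts in the synthetic benchmarks of Ye et al. They report $\theta>2$ throughout, where the right side of (2) exceeds $2.7$. By Proposition 2, a useful certificate there needs information beyond $\lambda_c$ and $\theta$. Our extremal example has inaccurate coarse row sums, so we do not claim that (2) is optimal when both coarse marginals are exact. As in the original analysis, centroids are assumed to be computed exactly.

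## A Proofs for Section 3

### A.1 Proof of Proposition 1

**Row sum.** Fix a row $i$ and a target cell $J$. Let $\mathbb E_j$ average over $j\in J$ with weights $b_j/b_J$, and let $\mathbb E_I$ average over source cells with weights $a_Ik_{IJ}/c_J$. Neither set of weights depends on the other index, so the averages commute. Put

$$
\ell=\frac2\varepsilon\,(x_I^c-x_i)^\top(y_j-y_J^c).
$$

In the ratio $k_{iJ}k_{Ij}/(k_{ij}k_{IJ})$ all potentials and squared norms cancel, leaving

$$
k_{iJ}\,k_{Ij}=k_{ij}\,k_{IJ}\,e^{\ell}. \tag{4}
$$

Multiply by $a_I$ and sum over $I$. By (1), this gives $k_{iJ}=k_{ij}\,c_J\,\mathbb E_Ie^\ell$. Hence

$$
\frac{r_i}{a_i}=\sum_Jb_J\,\mathbb E_jk_{ij}
=\sum_Jb_Jk_{iJ}\cdot\frac1{c_J}\,\mathbb E_j\frac1{\mathbb E_Ie^{\ell}}, \tag{5}
$$

where each term uses the averages and the $\ell$ of its own cell $J$.

**Estimate.** Since $y_J^c$ is the centroid of $J$, we have $\mathbb E_j\ell=0$. Since $x_I^c$ lies in the convex hull of $\mathbf X$, we have $|\ell|\le\theta$. On $[-\theta,\theta]$ the exponential lies below its chord, an affine function whose value at $0$ is $\cosh\theta$. Therefore

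$$
\mathbb E_je^{\pm\ell}\le\cosh\theta\qquad\text{for every }I, \tag{6}
$$

which also holds trivially when $\theta=0$. Now

$$
\frac1{\cosh\theta}
\ \le\ \frac1{\mathbb E_j\mathbb E_Ie^{\ell}}
\ \le\ \mathbb E_j\frac1{\mathbb E_Ie^{\ell}}
\ \le\ \mathbb E_j\mathbb E_Ie^{-\ell}
\ \le\ \cosh\theta. \tag{7}
$$

The two inner inequalities are Jensen's inequality for $t\mapsto1/t$. The two outer ones are (6), after exchanging the averages.

The weights $b_Jk_{iJ}$ sum to one by (1), and $e^{-\lambda_c}\le1/c_J\le e^{\lambda_c}$. So (5) is an average of numbers in $[\Gamma^{-1},\Gamma]$, which proves the first claim. As $1-\Gamma^{-1}\le\Gamma-1$, we get $|r_i-a_i|\le(\Gamma-1)a_i$, and summing over $i$ gives (2). The column statements follow because the cost and the lift are symmetric in the two clouds. ∎

### A.2 Proof of Theorem 1

The hypothesis says that $a_Ie^{m_{IJ}}$ and $b_Je^{m_{IJ}}$ are both at most $\delta_{\rm rel}$. Thus

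$$
\sum_{j\in J}a_ib_jk_{ij}\le a_ib_Je^{m_{IJ}}\le\delta_{\rm rel}\,a_i,
\qquad
\sum_{i\in I}a_ib_jk_{ij}\le b_ja_Ie^{m_{IJ}}\le\delta_{\rm rel}\,b_j. \qquad∎
$$

### A.3 Proof of Proposition 2

(i) Let $0<\eta<1$. Place sources at $x_1=0$ and $x_2=1$ with weights $1-\eta$ and $\eta$, each in its own cell. Place targets of weight $1/2$ at $\pm\varepsilon\theta/2$, both in one cell $J$. Then $y_J^c=0$ and $2\operatorname{diam}(\mathbf X)R_Y/\varepsilon=\theta$.

Set $g_J^c=0$ and choose the two coarse source potentials so that

$$
P^c_{1J}=e^{-\lambda}\eta,\qquad P^c_{2J}=e^{-\lambda}(1-\eta).
$$

These potentials are finite. Also $c_J=e^{-\lambda}$, so $\lambda_c=\lambda$, and $\mathbb E_I$ has weights $\eta$ and $1-\eta$. For row $1$, the variable $\ell$ equals $0$ on the first source cell and $\pm\theta$ on the second. By (5),

$$
\frac{r_1}{a_1}
=\frac{e^\lambda}{2}\left(\frac1{\eta+(1-\eta)e^{\theta}}+\frac1{\eta+(1-\eta)e^{-\theta}}\right)
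\longrightarrow e^\lambda\cosh\theta\qquad(\eta\to0).
$$

The residual is at least $(1-\eta)\,|r_1/a_1-1|$, which tends to $e^\lambda\cosh\theta-1$. Proposition 1 supplies the matching upper bound.

(ii) Put all points of both blocks at the origin, with $f_i=\varepsilon m_{IJ}$ on $I$ and $g_j=0$ on $J$. The two sums in (3) are then exactly $a_ib_Je^{m_{IJ}}$ and $b_ja_Ie^{m_{IJ}}$. So (3) holds if and only if $\max(a_I,b_J)\,e^{m_{IJ}}\le\delta_{\rm rel}$, that is, if and only if $m_{IJ}\le\rho_{IJ}$. ∎
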